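# Optimal Weights in Dual Space for the Sparsest Solutions to Totally Positive Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Kočvara proved that a weight computed in dual space yields a sparsest solution of $Ax=b$, provided that a prescribed set contains an optimal weight and either a parameter $\vartheta$ equals one or an a posteriori test is passed. We show that, under their parameter rule and for a small smoothing parameter, this guarantee applies only when the starting point is already sparsest. We then remove both hypotheses for $m\times n$ matrices whose $m\times m$ minors are all positive, using a new randomized dual step. If such a system has a solution with $k\le\sqrt m/144$ nonzero entries, the new method finds it after an expected $O(k\log n)$ weighted $\ell_1$-problems, and in expected polynomial time for rational data. No condition is placed on $n$, on the coherence or conditioning of $A$, or on the positions, signs and magnitudes of the nonzero entries.

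## 1. Introduction

Many questions in signal processing, statistics and approximation lead to the problem
$$\min\{\|x\|_0: Ax=b\},\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has rank $m<n$ and $b\ne0$. The problem is NP-hard [16] and hard to approximate [9]. A standard substitute is the weighted $\ell_1$-problem
$$\gamma(w)=\min\{w^T|x|: Ax=b\},\qquad w\ge0.\tag{1.2}$$
A weight is called *optimal* if the unique solution of (1.2) is a sparsest solution.

Candès, Wakin and Boyd [5] defined weights from the current iterate. For Gaussian matrices and suitable random signals, one reweighting step is provably better than $\ell_1$-minimization [13]. Zhao and Kočvara [22] proposed to compute the weight in dual space, and this approach was later extended to other feasible sets [21, 23]. Their main theorem [22, Theorem 4.6] guarantees a sparsest solution under Tropp's exact recovery condition [20]. Its extension to $\vartheta>1$ depends on a test that can be checked only afterwards.

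Much less is known for ill-conditioned matrices. Chandrasekaran, Meka and Stavropoulos [6] obtained small prediction error for arbitrary matrices when the support is random. For worst-case supports, Lin, Mirrokni and Woodruff [15] gave conditional evidence that the dependence on the restricted condition number cannot be improved in general. Guessing $m$ columns that contain the support [18] takes at least $(n/m)^k$ trials on average.

We study matrices all of whose $m\times m$ minors are positive, and call them *totally positive*. Smaller minors are unrestricted. These are the discrete Chebyshev systems. They include the Gaussian kernel and generalized Vandermonde matrices sampled at arbitrary ordered points, positive in the latter case [10]. Their columns can be arbitrarily close to parallel. Three kinds of recovery results are available for them.

- Nonnegative sparse solutions can be found by linear programming [8, 11, 19].
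- For particular kernels, signed solutions can be found by $\ell_1$-minimization if the support is well separated [2, 4].
- Prony-type methods handle arbitrary signs and supports up to $k=m/2$, but need algebraic structure in the rows [1, 17].

We prove that a dual-space reweighting method solves (1.1) for every totally positive $A$ and every $b$ having a solution with at most $\sqrt m/144$ nonzero entries (Theorem 5.5). To our knowledge, no polynomial-time method was known for this class in this range. By the Welch bound, for $n\ge2m$ the mutual coherence condition used in [22] never certifies more than $O(\sqrt m)$ nonzero entries. We therefore obtain the same order of sparsity with no incoherence at all.

The method keeps the scheme of [22]: compute a weight in dual space, then solve (1.2). The convex subproblem of [22] is replaced by a test on the signs of $b^Ty$ for randomly chosen dual vectors $y$. The doubling rule that we use is Clarkson's [7]. The lemmas of section 3 are versions of classical variation-diminishing and knot-insertion arguments [10, 14]. The new ingredient is Lemma 5.4, which shows that the sign test points to the support with probability at least $1/2$, whatever cancellations occur.

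Section 2 determines the reach of the theorem in [22]. Section 3 collects facts about dual vectors. The method is given in section 4 and analyzed in section 5.

*Notation.* The columns of $A$ are $a_1,\dots,a_n$, and $A_J$ lists the columns indexed by $J$ in increasing order. We write $e$ for the vector of ones and $e_j$ for a unit vector. We set $\operatorname{sg}(t)=1$ for $t\ge0$ and $\operatorname{sg}(t)=-1$ for $t<0$, whereas $\operatorname{sign}(0)=0$.

## 2. The reach of the existing guarantee

Let $x^0$ solve (1.2) for a weight $w^0>0$, and put
$$\gamma^0=\gamma(w^0),\qquad \Omega=\{w\ge0:|x^0|^Tw\le\vartheta,\ w\le\Gamma e\}.$$
The method of [22] takes its weight from
$$\max\{\alpha\Phi_\varepsilon(s)+b^Ty:\ A^Ty=u-v,\ s=w-u-v,\ b^Ty\le1,\ w\in\Omega,\ (s,u,v)\ge0\},\tag{2.1}$$
where $\Phi_\varepsilon$ is a concave approximation of $\|\cdot\|_0$ as in [22, Definition 3.2].

Assumption 4.5 of [22] states that $\Omega$ contains an optimal weight $w^*$ with $\gamma(w^*)=1$. Under this assumption, and for small $\varepsilon$ and $\alpha$, solutions of (2.1) satisfy $b^Ty=1$. Theorem 4.6 of [22] then guarantees a sparsest solution if $\vartheta=1$, or if $\vartheta>1$ and
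$$|u-v|\le(u+v)/\gamma(w).\tag{2.2}$$
By [22, Lemma 4.7], the assumption holds when
$$\vartheta\ge1,\qquad \vartheta>\sigma^*\frac{\max_iw^0_i}{\min_iw^0_i},\qquad \Gamma\ge\vartheta\|w^0\|_\infty/\gamma^0.\tag{2.3}$$
Here $\sigma^*$ is the minimum of $\max_{j\notin S}\|A_S^\dagger a_j\|_1$ over the supports $S$ of sparsest solutions. The exact recovery condition is $\sigma^*<1$.

**Proposition 2.1.**
*(i) If $\vartheta=1$ and Assumption 4.5 holds, then $x^0$ is a sparsest solution.*

*(ii) Let $\vartheta>1$ and let (2.3) hold. For all sufficiently small $\varepsilon$ and all $\alpha>0$, no solution of (2.1) with $b^Ty=1$ satisfies (2.2).*

*Proof.* (i) We have $|x^0|^Tw^*\le1=\gamma(w^*)$. Hence $x^0$ is the unique solution of (1.2) for $w^*$.

(ii) Suppose that such a solution satisfies (2.2), and let $x$ solve (1.2) for its weight $w$. Then
$$\gamma(w)=\gamma(w)\,x^TA^Ty\le|x|^T(u+v)=\gamma(w)-|x|^Ts.$$
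Since $x\neq0$, the vector $s$ has a zero entry.

Let $y^0$ be dual optimal for $w^0$, so that $|A^Ty^0|\le w^0$ and $b^Ty^0=\gamma^0$. Then
$$\bar y=y^0/\gamma^0,\qquad \bar w=\vartheta w^0/\gamma^0,\qquad \bar s=\bar w-|A^T\bar y|>0$$
define a feasible point of (2.1) with $b^T\bar y=1$. By [22, Definition 3.2(iii)], $\Phi_\varepsilon(\bar s)\ge\Phi_\varepsilon(s)+1/2$ for small $\varepsilon$. This contradicts optimality. ∎

For general matrices, Assumption 4.5 alone is not enough for any efficient method. This follows by computing $\sigma^*$ in Natarajan's reduction [16].

**Proposition 2.2.** *Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm solves (1.1) on all rational instances with $\sigma^*\le1$.*

*Proof.* Take an instance of exact cover by 3-sets on $3k$ elements. Let $A$ be its incidence matrix followed by the identity matrix, and let $b=e$. Every solution has at least $k$ nonzero entries, and equality can hold if and only if there is an exact cover $S$. In that case $A_S^\dagger=A_S^T/3$, so $\|A_S^\dagger a_j\|_1=\|a_j\|_1/3\le1$ for every $j$. Running the algorithm up to its time bound would therefore decide the instance. ∎

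Going beyond $\sigma^*<1$ for all signs and magnitudes thus requires some other property of $A$. From now on $A$ is totally positive.

## 3. Dual vectors and sign changes

For a set $Z$ of $m-1$ indices, define $y_Z\in\mathbb R^m$ by $y_Z^Th=\det(A_Z,h)$. For a noninteger real number $\theta$, put
$$y_Z^\theta=(-1)^{|\{z\in Z:\,z>\theta\}|}\,y_Z.$$
Then $a_t^Ty_Z^\theta=0$ for $t\in Z$, and total positivity gives
$$\operatorname{sign}(a_t^Ty^\theta_Z)=(-1)^{|\{z\in Z:\ z\text{ lies between }t\text{ and }\theta\}|}\qquad(t\notin Z).\tag{3.1}$$
We close the real line into a circle. The *$\theta$-order* lists the indices greater than $\theta$ increasingly, followed by those smaller than $\theta$ increasingly.

**Lemma 3.1.** *Let $|T|=m$ and $|Z|=m-1$. Suppose that, for each $t\in T\setminus Z$, the sets $T$ and $Z$ have equally many elements before $t$ in the $\theta$-order. Then $y_Z^\theta$ is a positive combination of the vectors $y^\theta_{T\setminus\{t\}}$, $t\in T\setminus Z$.*

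*Proof.* The vectors $y^\theta_{T\setminus\{t\}}$, $t\in T$, form a basis. The corresponding coefficient of $y_Z^\theta$ is $a_t^Ty_Z^\theta/a_t^Ty^\theta_{T\setminus\{t\}}$, which vanishes for $t\in Z$. For $t\notin Z$, the sets $Z$ and $T\setminus\{t\}$ have equally many elements on each of the two arcs joining $\theta$ and $t$. The coefficient is then positive by (3.1). ∎

**Corollary 3.2.** *Let $|Z|=m-2$, and let $t_1,t_2,t_3\notin Z$ be listed in $\theta$-order. Then*
$$y^\theta_{Z\cup\{t_2\}}=\lambda\, y^\theta_{Z\cup\{t_1\}}+\mu\, y^\theta_{Z\cup\{t_3\}}\quad\text{with }\lambda,\mu>0.\tag{3.2}$$
*Consequently, for every $h\in\mathbb R^m$, the function $t\mapsto\operatorname{sign}(h^Ty^\theta_{Z\cup\{t\}})$ is monotone in the $\theta$-order.*

*Proof.* Apply Lemma 3.1 to $Z\cup\{t_1,t_3\}$ and $Z\cup\{t_2\}$. By (3.2), the middle sign of any triple lies between the outer two. ∎

The next lemma is a rule of signs for a group of columns located around $\theta$.

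**Lemma 3.3.** *Let*
$$Z_i=F\cup\{u_1,\dots,u_{L-i}\}\cup\{v_1,\dots,v_i\},\qquad 0\le i\le L,$$
*be sets of $m-1$ indices. Suppose that all the $v_j$ precede all the $u_j$ in the $\theta$-order. Let $C$ be a nonempty set disjoint from $F$, each of whose elements precedes all the $v_j$ or follows all the $u_j$. Put $h=\sum_{s\in C}x_sa_s$, where all $x_s\ne0$, and $\psi_i=h^Ty^\theta_{Z_i}$. Then $\psi_i\psi_{i+1}\le0$ for at most $2|C|-2$ values of $i$.*

*Proof.* Say that $\psi$ has $r$ *weak alternations* if there are $i_0<\dots<i_r$ for which the numbers $(-1)^l\psi_{i_l}$ are all nonnegative or all nonpositive. We prove by induction that $r\le|C|-1$. If $|C|=1$, then (3.1) shows that $\psi$ has a constant nonzero sign.

Let $|C|>1$ and pick $s\in C$. The sets $Z_i'=(Z_i\cap Z_{i+1})\cup\{s\}$, $0\le i<L$, satisfy the hypotheses with $F\cup\{s\}$ and $C\setminus\{s\}$. Apply (3.2) to $s$, $v_{i+1}$ and $u_{L-i}$, whose relative order does not depend on $i$. This gives
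$$\psi'_i:=(h-x_sa_s)^Ty^\theta_{Z'_i}=h^Ty^\theta_{Z_i'}=\pm(\lambda_i\psi_i-\mu_i\psi_{i+1}),$$
with $\lambda_i,\mu_i>0$ and a sign independent of $i$.

Suppose that $(-1)^l\psi_{i_l}\ge0$ for $0\le l\le r$; the other case is symmetric. For each $l<r$ there is a $j\in[i_l,i_{l+1})$ with $(-1)^l\psi_j\ge0\ge(-1)^l\psi_{j+1}$. These indices give $r-1$ weak alternations of $\psi'$. Hence $r-1\le|C|-2$.

Finally, $2|C|-1$ indices with $\psi_i\psi_{i+1}\le0$ would give $|C|$ disjoint pairs $\{i,i+1\}$. Signs could be assigned to the zero entries so that each pair changes sign, producing $|C|$ weak alternations. ∎

## 4. A dual-space reweighting method

The method needs spare columns. The following lemma supplies them when $n<2m$.

**Lemma 4.1.** *For small $\delta>0$, appending the columns*
$$a_{n+j}=\sum_{i=0}^{m-1}(-j\delta)^ia_{n-i},\qquad j=1,\dots,m,$$
*preserves total positivity. For rational $A$, a suitable $\delta$ can be computed in polynomial time.*

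*Proof.* Consider a minor with old columns $G$ and new columns $n+j$, $j\in J$. It equals
$$\sum_I(-\delta)^{\sum_{i\in I}i}\,\det(j^i)_{i\in I,j\in J}\,\det\big(A_G,(a_{n-i})_{i\in I}\big),$$
where $I$ runs over the $|J|$-subsets of $\{0\le i<m: n-i\notin G\}$. The lowest power of $\delta$ comes only from the set $I$ of the $|J|$ smallest such $i$.

For this $I$, each column $a_{n-i}$ is preceded by all $i$ old columns of larger index. The last determinant therefore has sign $(-1)^{\sum i}$. The generalized Vandermonde determinant is positive, so the coefficient of the lowest power is positive. For rational $A$ all coefficients have polynomially bounded bit length, so $\delta=2^{-\beta}$ works for a polynomially bounded $\beta$. ∎

Put
$$K=\lfloor\sqrt m/144\rfloor,\qquad N=24K,\qquad D=432K,$$
so that $2ND\le m$. We assume $K\geq1$. The method maintains a positive mass $p_t$ on each index, and $p(I)$ denotes the mass of a set $I$.

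**Lemma 4.2.** *Let $n\ge2m$, $P=e^Tp$ and $H=\{t:p_t>P/(ND)\}$. Then $|H|<ND$. The ordered list of indices outside $H$ can be split into consecutive cells $I_1,\dots,I_N$ with $|I_j|\ge D$ and $p(I_j)\le2P/N$.*

*Proof.* The bound on $|H|$ is immediate. Split the list into groups of $D$ indices, adding any remainder to the last group. There are at least $N$ groups, each of mass at most $2P/N$. While more than $N$ groups remain, the masses of the adjacent pairs sum to at most $2P$. Some adjacent pair then has mass at most $2P/N$, and we merge it. ∎

The first $D$ indices of $I_j$ form the *stack* $B_j$.

**Algorithm 4.3.**

*Step 0.* Solve (1.2) with a weight $w^0>0$. If the solution $x^0$ has at most $m/2$ nonzero entries, return it. Otherwise, if $n<2m$, enlarge $A$ by Lemma 4.1. Set $p=e$.

*Step 1.* Form $H$, the cells and the stacks. Draw $z_1,\dots,z_N$ independently and uniformly from $\{0,\dots,D-1\}$. Let $Z$ consist of $H$ and the first $z_j$ indices of each $B_j$. Complete $Z$ to $m-2$ elements with the smallest indices lying outside $H$ and all stacks. Let $t_j$ be the $(z_j+1)$th index of $B_j$, and put
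$$y_j=y_{Z\cup\{t_j\}},\qquad w=|A^Ty_1|+|A^Ty_2|.$$

*Step 2.* Solve (1.2) with this weight. If the solution has at most $m/2$ nonzero entries, return it.

*Step 3.* Let $j^*<N$ be the index with $\operatorname{sg}(b^Ty_{j^*})\ne\operatorname{sg}(b^Ty_{j^*+1})$, or let $j^*=N$ if there is none. Double $p_t$ for all $t\in I_{j^*}\cup I_{j^*+1}$, where $I_{N+1}=I_1$. Return to Step 1.

The set $Z$ exists because $|H|+N(D-1)\le m-2$ and $n\ge m+ND$. The index $j^*$ is unique by Corollary 3.2. The weight $w$ vanishes exactly on $Z$ and does not depend on any primal iterate. Step 0 computes the starting point of [22], which by Proposition 2.1 is already sparsest in the cases certified there under (2.3) with small $\varepsilon$.

## 5. Convergence analysis

Let $b=Ax^*$ and $S=\operatorname{supp}(x^*)$, with $|S|\le K$. We first study one iteration, with $p$ fixed.

Call a stack *clean* if it is disjoint from $S$, and condition on the counts $z_j$ of the other stacks. Renumber the clean stacks $1,\dots,M$ from left to right, with indices taken modulo $M$. We have $23K\le M\le N$. *Arc $j$* is the part of the circle between clean stacks $j$ and $j+1$. Choose a noninteger $\theta_j$ in arc $j$, with $\theta_M=n+\frac12$.

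For $q\in\{0,\dots,D\}^M$, let $B(q)$ consist of the first $q_j$ indices of each clean stack $j$. The remaining random counts form a uniform vector $z\in\{0,\dots,D-1\}^M$. Then $Z=F_\ell\cup B(z)$, where $F_\ell$ is disjoint from the clean stacks and depends only on $\ell=e^Tz$. We use three kinds of vectors *of level $\ell$*:

- *samples* $z\in\{0,\dots,D-1\}^M$ with $e^Tz=\ell$;
- *states* $q\in\{0,\dots,D\}^M$ with $e^Tq=\ell+1$;
- *bases* $d\in\{2,\dots,D-2\}^M$ with $e^Td=\ell+2$.

For a state $q$, write
$$y(q)=y_{F_\ell\cup B(q)},\qquad y^j(q)=y^{\theta_j}_{F_\ell\cup B(q)}=\chi_j(q)\,y(q),\qquad f(q)=\operatorname{sg}(b^Ty(q)).$$
Here $\chi_j=\pm1$ and $\chi_M=1$. The product $\chi_i\chi_l$ records the parity of the number of chosen indices between $\theta_i$ and $\theta_l$. Thus, for $i\ne l$,
$$\text{replacing $q$ by $q-e_j+e_{j+1}$ changes $\chi_i\chi_l$ if and only if $j\in\{i,l\}$.}\tag{5.1}$$

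A sample $z$ *marks* arc $j$ if $f\chi_j$ takes the same value at $z+e_j$ and $z+e_{j+1}$. For $j<M$ this means that $f$ changes between these two states. For $j=M$ it means that $f(z+e_1)=f(z+e_M)$. By Corollary 3.2, every sample marks exactly one arc.

An arc $c$ is *occupied* at level $\ell$ if it contains an element of $S\setminus F_\ell$. Let $b_c=\sum x_s^*a_s$, summed over these elements. Every element of $S\setminus F_\ell$ lies in an arc, so
$$b^Ty^g(q)=\sum_{c\text{ occupied}}b_c^Ty^g(q)\tag{5.2}$$
for every arc $g$ and every state $q$ of level $\ell$.

The first lemma lets $M$ signs control exponentially many states.

**Lemma 5.1.** *Let $d\in\{1,\dots,D-1\}^M$ with $e^Td=\ell+2$. Let $g$ be an arc, let $\eta_j\in\{0,1\}$ for $j\neq g$, and put*
$$q=d-e+\sum_{j\ne g}e_{j+\eta_j}.$$
*Then $y^g(q)$ is a nonzero nonnegative combination of $y^g(d-e_1),\dots,y^g(d-e_M)$.*

*Proof.* Put $T=F_\ell\cup B(d)$ and $Z'=F_\ell\cup B(q)$. An element $t\in T\setminus Z'$ is the $d_j$th index of a stack $j$ with $q_j=d_j-1$. No term of the sum defining $q$ then equals $e_j$.

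The stacks before $j$ in the $\theta_g$-order are $g+1,\dots,j-1$. Each of them loses one index, and together they receive one index from each of the arcs $g+1,\dots,j-1$. Hence $T$ and $Z'$ have equally many elements before $t$, and Lemma 3.1 applies. ∎

Call a base $d$ *good* if, for each occupied arc $c$, the number $b_c^Ty^c(q)$ has one and the same nonzero sign at all the states
$$q=d+e_i-e_j-e_l,\qquad i\in\{c,c+1\},\quad 1\le j,l\le M.\tag{5.3}$$
At these states $b_c$ has the sign pattern of a multiple of a single column in arc $c$.

**Lemma 5.2.** *The number of good bases, over all levels, is at least $\frac34D^M$.*

*Proof.* Let $z$ be a sample and let $c$ be occupied at its level. Call $(z,c)$ *irregular* if
$$b_c^Ty^c(z+e_c)\cdot b_c^Ty^c(z+e_{c+1})\le0.$$
Let $k_c$ be the number of elements of $S$ in arc $c$. Fixing $z_c+z_{c+1}$ and all other coordinates partitions the samples into $(2D-1)D^{M-2}$ lines. On each line, apply Lemma 3.3 with $\theta=\theta_c$, with the $u$'s in stack $c$ and the $v$'s in stack $c+1$. It gives at most $2k_c$ irregular pairs per line. Summing over $c$, there are at most $4KD^{M-1}$ irregular pairs.

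By Corollary 3.2, the signs of $b_c^Ty^c(z+e_j)$ are monotone as $j$ runs through $c+1,\dots,c$. They are therefore constant unless $(z,c)$ is irregular, and they change at most twice in any case.

Fix a base $d$, an occupied arc $c$ and $i\in\{c,c+1\}$. Put $d^+=d+e_i$ and consider the chain of states
$$d^+-2e_{c+1},\quad d^+-e_{c+1}-e_{c+2},\quad d^+-2e_{c+2},\quad\dots,\quad d^+-2e_c.\tag{5.4}$$
For distinct stacks $j,r,l$ listed in $\theta_c$-order, (3.2) expresses $y^c(d^+-e_j-e_l)$ as a positive combination of $y^c(d^+-e_j-e_r)$ and $y^c(d^+-e_r-e_l)$. Hence, if the sign of $b_c^Ty^c$ is constant on (5.4), it is constant on all the states (5.3) with this $i$. The two families, for $i=c$ and $i=c+1$, both contain $d-e_c$ and $d-e_{c+1}$.

If $d$ is not good, one of two cases therefore occurs for some occupied $c$.

*Case 1: the sign is zero on both chains.* Then $(d-e_c-e_{c+1},c)$ is irregular.

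*Case 2: the sign changes between consecutive states of a chain.* These states are $z+e_{j+1}$ and $z+e_j$, where $j\ne c$ and
$$z=d^+-2e_j-e_{j+1}\quad\text{or}\quad z=d^+-e_j-2e_{j+1}.$$
This $z$ is a sample, and $(z,c)$ is irregular. Given $(z,c)$, there are at most two choices of $j$, two of $i$ and two of the formula. These choices determine $d$.

Each irregular pair thus accounts for at most nine bases. The number of good bases is at least
$$(D-3)^M-36KD^{M-1}\ge D^M\Big(1-\frac{3N+36K}{D}\Big)=\frac34D^M.\qquad∎$$

**Lemma 5.3.** *Let $d$ be a good base at a level with at least one occupied arc, and let*
$$J(d)=\{j:\ d-e_j-e_{j+1}\text{ marks }j\}.$$
*Then $J(d)$ contains an occupied arc or has at least two elements.*

*Proof.* Suppose not. Since $M>K$, there is an unoccupied arc $g$ with $J(d)\subseteq\{g\}$. For $j\ne g$, both $f\chi_j$ and $\chi_j\chi_g$ change between $d-e_j$ and $d-e_{j+1}$. Hence $f\chi_g$ has a constant value $\xi$ on the states $d-e_j$, and $\xi\, b^Ty^g(d-e_j)\ge0$ for all $j$. Put
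$$q(\eta)=d-e+\sum_{j\ne g}e_{j+\eta_j}.$$
Lemma 5.1 gives
$$\xi\, b^Ty^g(q(\eta))\ge0\qquad\text{for every }\eta.\tag{5.5}$$

Let $c$ be occupied, and put $d'=d+e_{c+\eta_c}-e_g$ and $\eta_g=0$. Then $d'\in\{1,\dots,D-1\}^M$ and
$$q(\eta)=d'-e+\sum_{j\ne c}e_{j+\eta_j}.$$
The states $d'-e_j$ are among those in (5.3). By Lemma 5.1 and the goodness of $d$, the number $b_c^Ty^c(q(\eta))$ has a nonzero sign $\kappa_c$ that is independent of $\eta$. Therefore
$$\operatorname{sign}\big(b_c^Ty^g(q(\eta))\big)=\kappa_c\,(\chi_c\chi_g)(q(\eta)).$$

By (5.1), the right-hand side depends only on $\eta_c$ and changes with it. We can thus choose $\eta$ so that it equals $-\xi$ for all occupied arcs at once. Then (5.2) contradicts (5.5). ∎

We can now show that the sign test locates the support. The cells in the next statement carry their original numbering.

**Lemma 5.4.** *For every $p>0$, with probability at least $1/2$, either $S\subseteq Z$ or $I_{j^*}\cup I_{j^*+1}$ meets $S$.*

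*Proof.* Call a sample *successful* if it marks an occupied arc or if its level has no occupied arc. Give a successful sample the charge $1$ and any other sample the charge $1/2$.

At a level with an occupied arc, let $z$ send its charge to $z+e_j+e_{j+1}$, where $j$ is the arc it marks. By Lemma 5.3, each good base of that level receives at least $1$. At any other level, let $z$ send its charge to $z+e_1+e_2$, so that each base receives $1$. If $\pi$ is the proportion of successful samples, Lemma 5.2 gives
$$\pi+\tfrac12(1-\pi)\ge\tfrac34.$$
Hence $\pi\ge1/2$.

It remains to interpret success. If no arc is occupied, then $S\subseteq F_\ell\subseteq Z$. Otherwise the marked arc is occupied. Let it lie between the clean stacks with original numbers $j_1$ and $j_2$. The sequence $\operatorname{sg}(b^Ty_j)$ is monotone, so $j^*$ is one of $j_1,\dots,j_2-1$, taken cyclically. If $j_2=j_1+1$, then $I_{j^*}$ contains an element of $S$. If not, one of $B_{j^*}$ and $B_{j^*+1}$ is not clean.

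Averaging over the conditioned counts completes the proof. ∎

The main theorem follows. In its statement, $n$ is the number of columns before any enlargement.

**Theorem 5.5.** *Let all $m\times m$ minors of $A\in\mathbb R^{m\times n}$, $m<n$, be positive. Suppose that $Ax=b\ne0$ has a solution $x^*$ with*
$$k=\|x^*\|_0\le\sqrt m/144.$$
*Then $x^*$ is the unique sparsest solution, and Algorithm 4.3 returns it with probability one, with zeros on any appended columns. The number $R$ of iterations satisfies*
$$\mathbb E R\le4+4k\log_2(2n),$$
*and $\mathbb P(R>r)\le \exp(-r/32)$ for every integer $r\ge8k\log_2(2n)$. For rational data, the expected running time is polynomial in the input size.*

*Proof.* Any $m$ columns are linearly independent, also after enlargement. Hence $x^*$ is the only solution with at most $m/2$ nonzero entries, and the algorithm can return nothing else.

If $S\subseteq Z$, then $\gamma(w)=0$, and every solution of (1.2) is supported on $Z$. Since $A_Z$ has full column rank, $w$ is an optimal weight and the algorithm stops.

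Let $X_i$ be the indicator of the event in Lemma 5.4 at iteration $i$, with $X_i=1$ for $i>R$. Its conditional mean, given the past, is at least $1/2$.

Suppose that the first $r$ iterations do not stop, and put $X=X_1+\dots+X_r$. Then some index of $S$ has been doubled at least $X/k$ times. By Lemma 4.2, each iteration multiplies the total mass by at most $1+4/N$. Thus $2^{X/k}\le2n(1+4/N)^r$. Since $N\ge24k$ and $6\ln2>4$, we obtain
$$X\le k\log_2(2n)+r/4.\tag{5.6}$$

For $r\ge8k\log_2(2n)$, the event $R>r$ therefore implies $X\le3r/8$. The Azuma–Hoeffding inequality bounds its probability by $\exp(-r/32)$.

Next put $\rho=\min(R,r)$. Applying (5.6) to all but the last of the first $\rho$ iterations gives
$$\tfrac12\,\mathbb E\rho\le\mathbb E\sum_{i\le\rho}X_i\le1+k\log_2(2n)+\tfrac14\,\mathbb E\rho.$$
Letting $r\to\infty$ proves the bound on $\mathbb ER$.

Each iteration computes polynomially many minors and solves one linear program. The masses at iteration $r$ have $O(r)$ bits. Together with Lemma 4.1 and the tail bound, this proves the last assertion. ∎

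One application is sparse interpolation at prescribed points, studied by Borodin and Tiwari [3]. The algorithm of [1] requires the points to form a geometric progression.

**Corollary 5.6.** *A rational polynomial of degree less than $n$ with at most $k$ terms can be recovered from its values at any $(144k)^2$ distinct positive rational points, in expected time polynomial in $n$ and the input size.*

*Proof.* Put $m=(144k)^2$ and order the points as $\tau_1<\dots<\tau_m$. If $n\le m$, use ordinary interpolation. Otherwise the matrix $(\tau_i^{\,j-1})$ is totally positive [10], and Theorem 5.5 applies unless all the values vanish. In that case the polynomial is zero. ∎

*Remark 5.1.* Theorem 5.5 covers systems with arbitrarily large $\sigma^*$. Fix $m\ge288^2$ and $\lambda_1<\dots<\lambda_m$. Let $n$ be a large multiple of $m$, let $A_{ij}=(1+j/n)^{\lambda_i}$, and let $x^*=e_2-e_1$. Then $b=O(1/n)$.

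The columns with indices $n/m,2n/m,\dots,n$ form a basis that does not depend on $n$. They give a solution $x$ with $\|x\|_1=O(1/n)$, so $\ell_1$-minimization does not return $x^*$. Moreover, $x_S^*=A_S^\dagger Ax$ gives $\sigma^*\ge2/\|x\|_1\to\infty$. By Proposition 2.1, the theorem of [22], started from $w^0=e$ with the rule (2.3) and small $\varepsilon$, gives no conclusion here. Algorithm 4.3 finds $x^*$ in an expected $O(\log n)$ iterations.

*Remark 5.2.* Some restriction on $k$ is needed, by an argument of Khachiyan [12]. Take $a_j=(1,\tau_j,\dots,\tau_j^{m-1})^T$ with increasing integers $\tau_j$, and $b=(0,\dots,0,1,\tau)^T$. Then $b$ lies in the span of $m-1$ columns if and only if their nodes sum to $\tau$. Problem (1.1) is therefore NP-hard for totally positive matrices when $k$ is unrestricted.

## 6. Conclusions

Under its parameter rule and with small smoothing, the convergence theorem of [22] does not go beyond its starting point. For general matrices, the problem is already NP-hard at $\sigma^*\le1$. For totally positive matrices and $k\le\sqrt m/144$, a randomized dual step leads to the sparsest solution in an expected $O(k\log n)$ iterations, without Assumption 4.5, the test (2.2) or any bound on $\sigma^*$.

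The result concerns exact data and Algorithm 4.3. We do not claim it for the subproblem (2.1), and the constant $144$ has not been optimized. Whether the range $k=O(\sqrt m)$ can be extended to a constant fraction of $m$ is left open.
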